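\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\tr{{\rm tr}\,}
\def\Tr{{\rm Tr}\,}
\def\Id{{\rm Id}}
\def\Cov{{\rm Cov}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cU{{\mathcal U}}
\def\bQ{{\bf Q}}
\def\sE{{\sf E}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{Balanced Kronecker--Gaussian forms with extensively many columns: a universality bound, and the duality gap at small aspect ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The \emph{Random Duality Theory} (RDT) treatment of Lehner's formula in \cite{St1} rests on the random primal $\xi=\max_{X^TX=I}\sum_{i\le l}\tr(X^TG_iXF_i)$, $X\in\mR^{n\times k}$. For fixed $k$ and $l$, it asymptotically equals a linear random dual. We ask what $\xi$ is when $k$ is proportional to $n$. We consider symmetric coefficients with $\sum_iF_i^2=I$, and let $r$ be the trace norm of $\sum_iF_i\otimes F_i$ divided by $nk$.

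First, for all $k\le n$ and all $l$, the normalized mean of $\xi$ is within $Cr^{1/9}$ of the Sherrington--Kirkpatrick ground state energy on the Stiefel manifold. Second, if $r\to0$ and $k/n\to\alpha\in(0,1/100]$, we determine its limit. The limit is strictly below the random dual and equals $2-\alpha/4-7\alpha^2/160+O(\alpha^{5/2})$. It exhibits full replica symmetry breaking, and it can be approached with a bounded number of matrix--vector products. For $\alpha>1/100$ we prove only the universality.

\vspace*{0.2in} \noindent {\bf Index Terms: Kronecker--Gaussian matrices; Random duality theory; Stiefel manifold; Replica symmetry breaking}.

\section{Introduction}

By strong asymptotic freeness \cite{HT,Sch}, the spectral edges of a Kronecker--Gaussian matrix converge to values given by Lehner's formula \cite{Leh}. The recent papers \cite{CY,St1,St2} approach these edges by Gaussian comparison. In \cite{St1}, a test vector is written as an $n\times k$ matrix and its Gram matrix is frozen. What remains is a quadratic problem over $k$ orthonormal columns, the random primal. For positive coefficients, Slepian's lemma bounds it by a linear problem, the random dual. A two-replica argument is then used to conclude that the two agree, a property called strong random duality.

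It is remarked in \cite{St1} that $k$ may depend on $n$, but the analysis keeps it fixed. When $k$ is proportional to $n$, orthonormality removes a positive fraction of all degrees of freedom, and the primal is no longer an eigenvalue problem. We ask what its value is in this regime, and whether strong random duality survives.

For balanced coefficients, we give a simple condition under which the value does not depend on the coefficients. For small aspect ratio $\alpha$ we compute this value. Strong random duality fails, and the gap is $\alpha^2/80$ to leading order.

\section{The random primal with many columns -- preliminaries and prior work}

\subsection{Setup and context}

Throughout, $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor, $\|\cdot\|$ is the operator norm, and $C$ denotes absolute constants. The exceptions are $|\eta|$, $|\bar\eta|$ and $|x|$ for an element $x$ of the free model below, which are operator absolute values.

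Let $1\le k\le n$, $l\ge1$ and $N=nk$. Let $G_1,\dots,G_l\in\mR^{n\times n}$ have independent standard normal entries, and put $W_i=(G_i+G_i^T)/\sqrt{2n}$. Let $F_1,\dots,F_l\in\mR^{k\times k}$ be symmetric, possibly indefinite, and \emph{balanced}:
\begin{equation}\label{bal}
\sum_{i=1}^lF_i^2=I.
\end{equation}
The Kronecker--Gaussian matrix $H=\sum_iF_i\otimes W_i$ acts on $\mR^{n\times k}$ by $Hx=\sum_iW_ixF_i$. The random primal and dual of \cite{St1} are
\[
\xi=\max_{X^TX=I}\sum_{i=1}^l\tr(X^TG_iXF_i),\qquad L=\max_{X^TX=I}\sum_{i=1}^l\sqrt2\,\tr(G_i^{(1)}XF_i),
\]
where the $G_i^{(1)}\in\mR^{k\times n}$ are independent and standard normal. By (\ref{bal}), $L/\sqrt2$ is the nuclear norm of a standard normal matrix. So if $k/n\to\alpha$ and ${\rm MP}_\alpha$ is the Marchenko--Pastur law, then
\begin{equation}\label{dual}
\frac{\sqrt2}{k\sqrt n}\mE L\ \to\ \cL(\alpha)\triangleq2\int\sqrt y\,d{\rm MP}_\alpha(y)=2-\frac\alpha4-\frac{\alpha^2}{32}+O(\alpha^3).
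\end{equation}

Define self-adjoint operators on $\mR^{k\times k}$ by
\[
\eta(Q)=\sum_iF_iQF_i,\qquad \Pi(Q)=\frac{\tr Q}{k}I.
\]
Both fix $I$. Since $\la Q,\eta Q\ra=\sum_i\la F_iQ,QF_i\ra$, Cauchy--Schwarz gives $\|\eta\|\le1$. If all $F_i\succeq0$, then $\eta\succeq0$. Let $\Sigma=\{\sigma\in\mR^{n\times k}:\sigma^T\sigma=nI\}$, with invariant probability measure $\mu$. For $\sigma,\sigma'\in\Sigma$,
\begin{equation}\label{cov}
\mE\la\sigma,H\sigma\ra\la\sigma',H\sigma'\ra=2n\la Q,\eta Q\ra,\qquad Q=\sigma^T\sigma'/n.
\end{equation}
We study
\begin{equation}\label{edef}
e(\eta)\triangleq\frac{\sqrt2}{k\sqrt n}\mE\xi=\frac1N\mE\max_{\sigma\in\Sigma}\la\sigma,H\sigma\ra.
\end{equation}
By Gaussian concentration, the normalized maximum fluctuates by $O(N^{-1/2})$ around its mean. If $H$ is replaced by a normalized $N\times N$ GOE matrix ${\bf W}$, then (\ref{cov}) holds with $\Pi$ in place of $\eta$. The resulting quantity $e(\Pi)$ is the Sherrington--Kirkpatrick (SK) ground state energy on $\Sigma$. It depends only on $n$ and $k$.

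Our small parameter is
\[
r\triangleq\frac{\Tr|\eta|}{nk}\ \le\ \frac{\max_i{\rm rank}(F_i)}{n}.
\]
The inequality holds because $F_i\otimes F_i$ has trace norm at most ${\rm rank}(F_i)\,\tr F_i^2$. For projections onto $l$ equal coordinate blocks, $r=k/(nl)$. So for $k$ proportional to $n$, one can have $r\to0$ with $l$ growing arbitrarily slowly. A bounded $l$ is not enough, since $\Tr|\eta|\ge\sum_{i,j}(\tr F_iF_j)^2\ge k^2/l$.

Under (\ref{bal}), the free counterpart of $H$ is a standard semicircular element, and Lehner's edge is $2$. Spectral results, including intrinsic freeness \cite{BBvH}, therefore cannot see the dependence on $\alpha$. The constrained problem is treated for fixed $k$ and $l$ in \cite{St1,St2}, and for $l=1$ and $k=o(n)$ in \cite{HK}. For fixed $k$, the free energy on $\Sigma$ is found for general covariances in \cite{Chen}. Vector spin glasses with independent spins of fixed dimension are solved in \cite{BCHIM}. Balanced models with finitely many species are compared with one-species models in \cite{BS} (see also \cite{CIM}), and symmetric order parameters are obtained for symmetric models in \cite{Issa}. Here the spin dimension is extensive, and the $F_i$ need not commute or have any symmetry.

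\subsection{Main results}

\begin{theorem}\label{thm1}
For all $k\le n$, all $l$, and all symmetric $F_i$ satisfying (\ref{bal}),
\[
|e(\eta)-e(\Pi)|\le Cr^{1/9}.
\]
If all $F_i\succeq0$, then also $e(\eta)\le e(\Pi)$.
\end{theorem}

For $k=n$ and positive coefficients, the condition $r\to0$ is also necessary for $e(\eta)-e(\Pi)\to0$ (Remark \ref{rem1}). For $k=o(n)$, the top eigenvector of ${\bf W}$, scaled to length $\sqrt N$, is within $o(\sqrt N)$ of $\Sigma$ with high probability. Hence $e(\Pi)\to2$, and Theorem \ref{thm1} gives strong random duality for every balanced family in that regime.

To state the limit for $k/n\to\alpha>0$ we need a free model. Take a free Brownian motion $({\sf s}_t)$ and a projection $P$ of trace $\alpha/(1+\alpha)$ that is free from it. Put $S_t=\sqrt{1+\alpha}\,(1-P){\sf s}_tP$. This is the limit in distribution of $n^{-1/2}$ times a standard Brownian motion in $\mR^{n\times k}$. Let $\tau$ be the trace rescaled so that $\tau(P)=1$, and let $\la x,y\ra={\rm Re}\,\tau(x^*y)$, with norm $\|\cdot\|_2$.

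A measurable process $u$ is \emph{adapted} if each $u_t$ is in the $L^2$-closed real span of the odd words $S_{t_1}S_{t_2}^*\cdots S_{t_{2j+1}}$ with all $t_i\le t$. It is \emph{admissible} if also $\|u_t\|\le1$. For $\gamma:[0,1]\to[0,0.04]$, set
\begin{equation}\label{free}
\cP(\gamma)=\sup_{u\ {\rm admissible}}\left\{2\tau\Big(\Big|S_1+\int_0^1\gamma(t)u_t\,dt\Big|\Big)-\int_0^1\gamma(t)\big(\|u_t\|_2^2+t\big)dt\right\}.
\end{equation}
Note that $\cP(0)=\cL(\alpha)$. Let $\cU$ be the set of nondecreasing $\gamma:[0,1]\to[0,0.04]$, identified up to null sets.

\begin{theorem}\label{thm2}
Let the $F_i$ be symmetric and satisfy (\ref{bal}). Suppose that $n\to\infty$, $r\to0$ and $k/n\to\alpha\in(0,1/100]$.
\begin{enumerate}
\item[(a)] $e(\eta)\to\cE(\alpha)\triangleq\min_{\gamma\in\cU}\cP(\gamma)$, and $\cE(\alpha)<\cL(\alpha)$.
\item[(b)] The minimizer $\gamma_\alpha$ is unique and nonzero, and $t^{-1/4}\gamma_\alpha(t)$ is nondecreasing. In particular, $\gamma_\alpha$ is strictly increasing on the whole interval where it is positive (full replica symmetry breaking).
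\item[(c)] For every fixed $m$, there is a randomized procedure that accesses $H$ through at most $m$ matrix--vector products and returns $\sigma\in\Sigma$ with $\liminf\frac1N\mE\la\sigma,H\sigma\ra\ge\cE(\alpha)-6/m$.
\item[(d)] As $\alpha\to0$, one has $\gamma_\alpha(t)/\alpha\to3t/4$ for $0<t<1$, and
\[
\cE(\alpha)=\cL(\alpha)-\frac{\alpha^2}{80}+O(\alpha^{5/2})=2-\frac\alpha4-\frac{7\alpha^2}{160}+O(\alpha^{5/2}).
\]
\end{enumerate}
\end{theorem}

Part (c) counts queries only; we make no claim about running time. As an example, let $l=k$ and let $F_i$ be the projection onto the $i$-th coordinate, so that $r=1/n$. Then $\cE(\alpha)$ is the limit of $\frac1k\max\sum_{i\le k}x_i^TW_ix_i$ over orthonormal $x_1,\dots,x_k$. This is the GOE instance of the sums of heterogeneous quadratic forms studied in \cite{GBB}.

\section{Universality of the random primal}

The proof of Theorem \ref{thm1} has four steps:
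\begin{enumerate}
\item \emph{Introducing coupled copies}
\item \emph{Concentrating the overlaps}
\item \emph{Lower-bounding $e(\eta)$}
\item \emph{Upper-bounding $e(\eta)$.}
\end{enumerate}
The covariances given by $\eta$ and $\Pi$ agree when $Q$ is a multiple of $I$, but $\eta$ has no symmetry that would force such overlaps. We therefore pass through a system of coupled copies which does have such a symmetry.

\subsection{Introducing coupled copies}

Fix $p\ge1$. For $\sigma,\sigma'\in\Sigma^p$ let $\bQ=(\sigma_b^T\sigma_b'/n)_{b\le p}\in(\mR^{k\times k})^p$. Call a self-adjoint operator $\cK$ on this space a \emph{kernel} if $\|\cK\|\le1$, if $\cK$ fixes $(I,\dots,I)$, and if some centered Gaussian quadratic form $h$ on $\Sigma^p$ has covariance $2n\la\bQ,\cK\bQ\ra$. Kernels form a convex set. For $p=1$ we write $e(\cK)=\frac1N\mE\max h$, in agreement with (\ref{edef}).

Fix $\beta\ge1$ and $m\ge2$, and let $\zeta_j=j/(m+1)$. Let $z_1,\dots,z_m$ be independent standard normal vectors in $\mR^{pN}$, and put $x_j=(z_1+\dots+z_j)/\sqrt m$. Define
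\[
\phi_m(x)=\log\int e^{\beta h(\sigma)+\la\sigma,x\ra}d\mu^{\otimes p}(\sigma),\qquad
\phi_{j-1}(x)=\frac1{\zeta_j}\log\mE_{z_j}e^{\zeta_j\phi_j(x+z_j/\sqrt m)},\qquad
f(\cK)=\frac{\mE\phi_0(0)}{\beta pN}.
\]
For independent copies the recursion splits over the blocks. Hence $f(I_p\otimes\eta)=f(\eta)$ and $f(I_p\otimes\Pi)=f(\Pi)$.

\begin{lemma}\label{zero}
For $p=1$ and every kernel $\cK$, $|f(\cK)-e(\cK)|\le C\beta^{-1}\log(3\beta)$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\phi_m(0)\le\phi_0(0)\le\phi_m(0)+N/2$, and clearly $\phi_m(0)\le\beta\max h$. It remains to bound $\phi_m(0)$ from below. We have
\[
\mE(h(\sigma)-h(\sigma'))^2=4n\big(2\tr(I-Q)-\la I-Q,\cK(I-Q)\ra\big)\le8|\sigma-\sigma'|^2 .
\]
For $\delta\le1$, the set $\Sigma$ is covered by $(3/\delta)^N$ balls of radius $\delta\sqrt N$ centered in $\Sigma$. By transitivity, every such ball has measure at least $(\delta/3)^N$. By Dudley's entropy bound, the modulus of continuity of $h$ at distance $\delta\sqrt N$ has mean at most $CN\delta\sqrt{\log(3/\delta)}$. Restrict the integral defining $\phi_m(0)$ to the ball around a maximizer, and take $\delta=1/\beta$.
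\end{proof}

\subsection{Concentrating the overlaps}

Write $h$ as a linear function of a standard normal vector $g$. By H\"older's inequality, each $\phi_j$ is jointly convex in $(g,x)$. Let $\mE^*$ refer to the law of $(g,z_1,\dots,z_m,\sigma)$ whose density with respect to the Gaussian measure times $\mu^{\otimes p}$ is
\begin{equation}\label{tilt}
e^{\beta h(\sigma)+\la\sigma,x_m\ra-\phi_m(x_m)}\prod_{j=1}^me^{\zeta_j(\phi_j(x_j)-\phi_{j-1}(x_{j-1}))}
=\exp\Big(\beta h(\sigma)+\la\sigma,x_m\ra-\frac1{m+1}\sum_{j=0}^m\phi_j(x_j)\Big).
\end{equation}
Let $\cF_j$ be generated by $g,z_1,\dots,z_j$. Differentiating the recursion shows that any first derivative of $\phi_j$ is the $\cF_j$-conditional mean of the same derivative of $\beta h(\sigma)+\la\sigma,x\ra$. In particular, $M_j\triangleq\nabla\phi_j(x_j)=\mE^*[\sigma|\cF_j]$ is a martingale. A second differentiation gives $\nabla^2\phi_m=\Cov(\sigma|\cF_m)$ and $\nabla^2\phi_{j-1}=\mE^*[\nabla^2\phi_j|\cF_{j-1}]+\zeta_j\Cov(M_j|\cF_{j-1})$. Therefore
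\begin{equation}\label{hess}
\Cov(\sigma|\cF_j)\preceq(m+1)\nabla^2\phi_j(x_j).
\end{equation}

Let $\sigma^{(j)}$ be a conditionally independent copy of $\sigma$ given $\cF_j$, and let $\bQ_j$ be the overlap of $\sigma$ and $\sigma^{(j)}$. The law of this pair is invariant under every orthogonal map of $\mR^{pN}$ that preserves $\mu^{\otimes p}$ and the law of $h$. The group $O(n)^p$ has this property, acts transitively, and leaves overlaps unchanged. It follows that $\mE^*[\bQ_j|\sigma]=\mE^*\bQ_j$.

The next lemma uses the log-concavity of (\ref{tilt}) given $\sigma$, together with transitivity. This is the mechanism of \cite[Theorem 4.1]{BCHIM}; see also \cite{BM} and the works cited in those papers. We need a version whose error depends on a trace and not on the spin dimension.

\begin{lemma}\label{rigid}
Let $0\preceq\cA\preceq\Id$ and $\tilde\bQ_j=\bQ_j-\mE^*\bQ_j$. For every kernel,
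\[
\frac1{pk(m+1)}\sum_{j=0}^m\mE^*\la\tilde\bQ_j,\cA\tilde\bQ_j\ra\le C\Big(\frac1m+m^3\frac{\Tr\cA}{pN}\Big).
\]
\end{lemma}

\begin{proof}
Condition on $\sigma$. Fix a unit vector $v\in\mR^{pN}$, which may depend on $\sigma$, and put $a_j=\la v,M_j\ra$. This is a function of $(g,x_j)$ only. Let $\ell_i=\sqrt m\la v,z_i-z_{i+1}\ra$, with $z_{m+1}=0$. Since (\ref{tilt}) is log-concave in $(g,z)$, the Brascamp--Lieb inequality \cite{BL} gives ${\rm Var}(\ell_i)\le2m$.

Use $(g,x_1,\dots,x_m)$ as coordinates, and let $\partial_i$ be the derivative in $x_i$ along $v$. The derivative $\partial_i$ of the negative log-density equals $a_i/(m+1)+\ell_i$ plus a constant. Integration by parts therefore gives
\begin{equation}\label{ibp}
(m+1)\,\mE^*[\partial_ia_j|\sigma]=\Cov\big(a_i+(m+1)\ell_i,\,a_j\big),\qquad1\le i\le m.
\end{equation}
Let $1\le j\le m-1$. Put $s^2={\rm Var}(a_j)$, $d^2=\mE^*[(a_{j+1}-a_j)^2|\sigma]$ and $\kappa=(m+1)\sqrt{2m}$.

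For $i=j+1$ the left side of (\ref{ibp}) vanishes, so $\Cov(a_{j+1},a_j)\le\kappa s$. Hence $s^2\le\kappa s+ds$, that is, $s\le\kappa+d$. For $i=j$, (\ref{ibp}) and (\ref{hess}) show that $\la v,\Cov(\sigma|\cF_j)v\ra$ has conditional mean at most $s^2+\kappa s$. By the law of total variance,
\begin{equation}\label{onedir}
{\rm Var}\big(\la v,\sigma^{(j)}\ra\,\big|\,\sigma\big)\le2s^2+\kappa s\le6(d^2+\kappa^2).
\end{equation}

Now let ${\bf E}=(E_b)_b$ run over an orthonormal eigenbasis of $\cA$. The vectors $v=(\sigma_bE_b/\sqrt n)_b$ are orthonormal, and $\la{\bf E},\bQ_j\ra=\la v,\sigma^{(j)}\ra/\sqrt n$. Sum (\ref{onedir}) with the eigenvalues as weights, use Bessel's inequality, and average over $\sigma$. This gives
\[
\mE^*\la\tilde\bQ_j,\cA\tilde\bQ_j\ra\le\frac6n\big(\mE^*|M_{j+1}-M_j|^2+\kappa^2\Tr\cA\big).
\]
Finally, $\sum_j\mE^*|M_{j+1}-M_j|^2\le pN$, and the terms $j=0$ and $j=m$ are each at most $\mE^*|\bQ_j|^2\le pk$.
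\end{proof}

The group $\mathfrak S_p\times O(k)$ acts on $\Sigma^p$ by permuting the blocks and by simultaneous right multiplication. On overlaps it acts by permutation and conjugation.

\begin{corollary}\label{comp}
Let $\cK,\cK'$ be kernels commuting with a subgroup $\Gamma$ of $\mathfrak S_p\times O(k)$. Suppose that $\la\bQ,(\cK-\cK')\bQ\ra\le0$ for every $\Gamma$-fixed $\bQ$, and that $\cK-\cK'\preceq\cA$ with $0\preceq\cA\preceq\Id$. Then
\[
f(\cK)\ge f(\cK')-C\beta\Big(\frac1m+m^3\frac{\Tr\cA}{pN}\Big).
\]
\end{corollary}

\begin{proof}
Take independent forms $h,h'$ with these kernels, and let $h_s=\sqrt s\,h+\sqrt{1-s}\,h'$. Then $\frac d{ds}\mE\phi_0(0)=\beta\,\mE^*\partial_sh_s(\sigma)$. Integrate by parts in $g$ against (\ref{tilt}). The diagonal term vanishes because $h$ and $h'$ have equal variances, and we obtain
\[
\frac d{ds}f(s\cK+(1-s)\cK')=-\frac{\beta}{pk(m+1)}\sum_{j=0}^m\mE^*\la\bQ_j,(\cK-\cK')\bQ_j\ra.
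\]
Split each $\bQ_j$ into its mean, which is $\Gamma$-fixed, and its fluctuation. Then apply Lemma \ref{rigid}.
\end{proof}

\subsection{Lower-bounding $e(\eta)$}

Take $\beta=r^{-1/8}$ and $m=\lceil2\beta^2\rceil$, so that $\beta(1/m+m^3r)\le Cr^{1/8}$. Let $J$ be the orthogonal projection of $\mR^p$ onto the constant vectors. Then $J\otimes\Id$ is a kernel. Indeed, stack the blocks into $\sigma\in\mR^{pn\times k}$ and take $h=\tr(\sigma^TW\sigma)$, where $W$ is a normalized GOE matrix of size $pn$. We apply Corollary \ref{comp} twice.

First take $\cK=I_p\otimes\eta$, $\cK'=J\otimes\Id$, $\Gamma=\mathfrak S_p$ and $\cA=I_p\otimes|\eta|$. A fixed overlap has the form $(Q,\dots,Q)$, and it contributes $p\la Q,(\eta-\Id)Q\ra\le0$. Hence
\[
f(\eta)\ge f(J\otimes\Id)-Cr^{1/8}.
\]
Next take $\cK=\cA=J\otimes\Id$, $\cK'=I_p\otimes\Pi$ and $\Gamma=\mathfrak S_p\times O(k)$. A fixed overlap is now a multiple of $(I,\dots,I)$, on which the two kernels agree. Since $\Tr\cA=k^2$ does not grow with $p$, for large $p$ we get
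\[
f(J\otimes\Id)\ge f(\Pi)-Cr^{1/8}.
\]
With Lemma \ref{zero}, these give $e(\eta)\ge e(\Pi)-Cr^{1/8}\log(3/r)\ge e(\Pi)-Cr^{1/9}$.

\subsection{Upper-bounding $e(\eta)$}

If all $F_i\succeq0$, then $\eta\succeq\Pi$, and Slepian's lemma gives $e(\eta)\le e(\Pi)$. For indefinite coefficients we use the following recent result, which is needed only in this subsection.

\begin{theorem}[{\cite[Proposition 5.5]{BCHIM}}]\label{conc}
Let a group act transitively on a finite set $\mathcal I$, and let $Z$ be a centered Gaussian vector indexed by $\mathcal I$. Then $\mE\log\sum_{i\in\mathcal I}e^{Z_i}$ is a concave function of the covariance of $Z$ on the set of invariant covariance matrices.
\end{theorem}

By scaling, the same holds for $\mE\max_iZ_i$. We transfer this to $\Sigma$.

\begin{lemma}\label{concave}
For $p=1$, the function $e$ is concave on the set of kernels.
\end{lemma}

\begin{proof}
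Fix $y_1,y_2,\ldots\in\Sigma$ whose empirical measures converge to $\mu$. Let $h_1,\dots,h_\nu$ be independent forms with kernel $\cK$, and set $Z_\pi=\frac1{\nu N}\sum_{b}h_b(y_{\pi(b)})$ for $\pi\in\mathfrak S_\nu$. The covariance of $Z$ is linear in $\cK$ and invariant under right multiplication. So $\mE\max_\pi Z_\pi$ is concave in $\cK$, and it is at most $e(\cK)$.

By $O(n)$-invariance we can choose maximizers $\hat\sigma_b$ of $h_b$ that are independent with law $\mu$. The empirical measures of $(y_b)$ and $(\hat\sigma_b)$ have the same limit. Hence $\mE\min_\pi\frac1\nu\sum_b|y_{\pi(b)}-\hat\sigma_b|^2\to0$ as $\nu\to\infty$. The Lipschitz constant of $h_b$ is square integrable, so $\mE\max_\pi Z_\pi\to e(\cK)$. A pointwise limit of concave functions is concave.
\end{proof}

Replacing every $F_i$ by $O^TF_iO$, with $O\in O(k)$, changes neither $e(\eta)$ nor $r$. Let $\bar\eta$ be the Haar average of the resulting kernels. By Carath\'eodory's theorem it is a finite convex combination of them. Thus $e(\eta)\le e(\bar\eta)$ and $\Tr|\bar\eta|\le rN$.

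Apply Corollary \ref{comp} with $p=1$, $\cK=\Pi$, $\cK'=\bar\eta$, $\Gamma=O(k)$ and $\cA=|\bar\eta|$. With Lemma \ref{zero} it gives $e(\bar\eta)\le e(\Pi)+Cr^{1/9}$. This completes the proof of Theorem \ref{thm1}.

\begin{remark}\label{rem1}
Let $k=n\to\infty$ and $F_i\succeq0$. By Schur's lemma and a trace computation, $\bar\eta$ acts on antisymmetric matrices as the scalar $b=(nr-1)/(n-1)$. On traceless symmetric matrices it acts as $(n^2r+n-2)/(n^2+n-2)\ge b$. The form with kernel $\Id$ is now constant on $\Sigma$, so Slepian's lemma gives
\[
e(\eta)\le e(\bar\eta)\le e\big((1-b)\Pi+b\,\Id\big)=\sqrt{1-b}\;e(\Pi).
\]
By Sudakov minoration, $e(\Pi)$ is bounded away from zero. So in this case $e(\eta)-e(\Pi)\to0$ if and only if $r\to0$.
\end{remark}

\section{Characterization of the random primal for $\alpha\le1/100$}

We now assume the hypotheses of Theorem \ref{thm2} and take $n$ large. The steps parallel those of RDT:
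\begin{enumerate}
\item \emph{Determining a lifted random dual}
\item \emph{Handling the lifted dual}
\item \emph{Checking its tightness}
\item \emph{Evaluating the limit.}
\end{enumerate}

\subsection{Determining a lifted random dual}

Fix a smooth, even, convex $\psi$ with $\psi''\le1.2$ and $\psi(s)=|s|$ for $|s|\ge0.84$. For $x\in\mR^{n\times k}$, let $s_1,\dots,s_k$ be the singular values of $x/\sqrt n$. Put
\[
\Psi(x)=n\sum_{i=1}^k\psi(s_i)\ \ge\ \max_{\sigma\in\Sigma}\la\sigma,x\ra,\qquad\Omega=\{x:\ 0.85\le s_i\le1.15\mbox{ for all }i\}.
\]
One has $\|\nabla\Psi\|\le\sqrt n$ everywhere. On $\Omega$ one has $\nabla\Psi(x)\in\Sigma$ and $\Psi(x)=\la x,\nabla\Psi(x)\ra$.

\begin{lemma}\label{term}
All derivatives of $\Psi$ of positive order are bounded, with $0\preceq\nabla^2\Psi\preceq1.2\,\Id$ and $|\nabla^3\Psi|^2\le Cn^2$. On $\Omega$,
\[
\tr\nabla^2\Psi\ge0.8605N,\qquad|\nabla^3\Psi|^2\le3.11\alpha N.
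\]
\end{lemma}

\begin{proof}
Let $\tilde x=n^{-1/2}\left(\begin{smallmatrix}0&x\\x^T&0\end{smallmatrix}\right)$, with eigenvalues $\lambda_a$. Up to a constant, $\Psi=\frac n2\tr\psi(\tilde x)$. Its derivatives are given by divided differences of $\psi'$, which are bounded. In an eigenbasis of $\tilde x$,
\[
\nabla^2\Psi[y,y]=\frac n2\sum\psi'[\lambda_a,\lambda_b]\tilde y_{ab}^2,\qquad
\nabla^3\Psi[y,y,y]=n\sum\psi'[\lambda_a,\lambda_b,\lambda_c]\tilde y_{ab}\tilde y_{bc}\tilde y_{ca}.
\]
Since $|\tilde y|^2=2|y|^2/n$, we obtain the Hessian bounds and
\begin{equation}\label{third}
|\nabla^3\Psi|^2\le\frac8n\sum_{a,b,c}\psi'[\lambda_a,\lambda_b,\lambda_c]^2\le Cn^2.
\end{equation}

Now let $x\in\Omega$ and $s=0.85$. By invariance take $x=\sqrt n\binom{D}{0}$ with $D={\rm diag}(s_i)$. Write a perturbation as $\binom yw$ with $y\in\mR^{k\times k}$. Since $\Psi$ is even in $w$, only the $yyy$ block and the three $yww$ blocks of $\nabla^3\Psi$ are nonzero.

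For the $yyy$ block apply (\ref{third}) to the square matrix, whose eigenvalues $\lambda_a$ are the $\pm s_i$. The divided difference vanishes when the three signs agree. For the other $6k^3$ triples its modulus is at most $1/(2s^2)$. This block thus contributes at most $12k^3/(ns^4)$.

The part of $\Psi$ quadratic in $w$ is $\frac12\tr(wY^{-1/2}w^T)$, where $Y=(D+y/\sqrt n)^T(D+y/\sqrt n)$. This gives $\tr\nabla^2\Psi\ge(n-k)k/1.15$. The differential of $(Y^{-1/2})_{ij}$ at $y=0$ is
\[
-\frac{s_iy_{ij}+s_jy_{ji}}{\sqrt n\,s_is_j(s_i+s_j)}.
\]
Its squared norm is at most $1/(2ns^4)$ for $i\ne j$, and at most $1/(ns^4)$ for $i=j$. Summing over the $n-k$ rows of $w$, the three $yww$ blocks contribute at most $3k(k+1)/(2s^4)$. To conclude, note that $(1.5+12\alpha)/s^4<3.11$ and $(1-\alpha)/1.15>0.8605$.
\end{proof}

For piecewise continuous $\gamma:[0,1]\to[0,0.04]$, let $\Phi$ solve the $N$-dimensional Parisi equation
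\[
\partial_t\Phi+\tfrac12\tr\nabla^2\Phi+\tfrac12\gamma(t)|\nabla\Phi|^2=0,\qquad\Phi(1,\cdot)=\Psi.
\]
We use standard parabolic regularity. For fixed $n$, the spatial derivatives of $\Phi$ of each positive order are bounded uniformly in $\gamma$, and they depend continuously on $\gamma$. Like $\Psi$, the function $\Phi(t,\cdot)$ is invariant under $O(n)\times O(k)$, and so it is even.

Let $B$ be a standard Brownian motion in $\mR^{n\times k}$, and define
\[
dX_t=\gamma(t)M_t\,dt+dB_t,\qquad X_0=0,\qquad M_t=\nabla\Phi(t,X_t).
\]
By It\^o's formula $M$ is a martingale, so $\|M_t\|\le\sqrt n$. It\^o's formula also gives the usual control representation (as in \cite{AC2})
\begin{equation}\label{ctrl}
\Phi(t,x)=\max_{u\ {\rm adapted}}\mE\Big[\Psi\Big(x+B_1-B_t+\int_t^1\gamma u\Big)-\frac12\int_t^1\gamma|u|^2\Big],
\end{equation}
with maximizer $u=M$ at $(0,0)$. The singular values of $B_1/\sqrt n$ lie in $[0.89,1.11]$ except with exponentially small probability, and $\|X_1-B_1\|\le0.04\sqrt n$. Hence, for some $c>0$,
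\begin{equation}\label{good}
{\mathbb P}(X_1\notin\Omega)\le e^{-cn}.
\end{equation}

The lifted dual is
\[
\cP_n(\gamma)=\frac2N\Phi(0,0)-\int_0^1t\gamma(t)\,dt.
\]
The following is Guerra's bound \cite{Gue}, in the cascade form of \cite{ASS}.

\begin{lemma}\label{guerra}
If $\gamma$ is nondecreasing, then $e(\Pi)\le\cP_n(\gamma)$.
\end{lemma}

\begin{proof}
In (\ref{ctrl}) one may restrict to $|u|\le\sqrt N$, so $\cP_n$ is Lipschitz in $L^1$. We may thus assume that $\gamma=g_j$ on $(t_{j-1},t_j]$, where $0=t_0<\dots<t_m=1$ and $0<g_1<\dots<g_m$.

Consider the tree with leaves ${\mathbb N}^m$. Label the children of each vertex of depth $j-1$ by the points $u_i$ of an independent Poisson process of intensity $e^{-g_ju}du$. Let $w(a)$ be the sum of the labels along the path to the leaf $a$. Let $z(a)\in\mR^N$ and $y(a)\in\mR$ be independent Gaussian fields with covariances $t_{a\wedge a'}I$ and $Nt_{a\wedge a'}^2/2$, where $a\wedge a'$ is the depth of the last common ancestor.

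With $R=\la\sigma,\sigma'\ra/N$ one has $\frac N2(R^2+t^2)\ge NRt$, with equality at $R=t=1$. Slepian's lemma, applied given $w$, yields
\[
\mE\sup_a(w(a)+y(a))+\frac N2e(\Pi)\le\mE\sup_{a,\sigma}(w(a)+\la\sigma,z(a)\ra)\le\mE\sup_a(w(a)+\Psi(z(a))).
\]
For i.i.d.\ marks $V_i$, the variable $\max_i(u_i+V_i)$ has the law of $\max_iu_i+g_j^{-1}\log\mE e^{g_jV_1}$. Apply this level by level, using the Cole--Hopf formula for $\Phi$. The constant $c_0=\mE\sup w$ is finite because the $g_j$ increase strictly. The first expectation equals $c_0+\frac N2\int t\gamma$, and the last equals $c_0+\Phi(0,0)$.
\end{proof}

\subsection{Handling the lifted dual}

Let $q(t)=\mE|M_t|^2/N$. We first choose $\gamma$ so that $q$ is linear, and only then prove that $\gamma$ is monotone. The ratio that defines $\gamma$ is the analogue of a known formula for the Ising SK model \cite{AC1}. For that model, full replica symmetry breaking was recently proved in \cite{Lop} and, at zero temperature, in \cite{OAI}. Here the monotonicity comes from a dimension-free Poincar\'e inequality.

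\begin{theorem}\label{fixed}
For large $n$ there is a $C^1$ function $\gamma_n:[0,1]\to[0,4\alpha]$ for which $q(t)=\theta t$, with $1-e^{-cn}\le\theta\le1$. Moreover, $t^{-1/4}\gamma_n(t)$ is nondecreasing.
\end{theorem}

\begin{proof}
Let $\gamma:[0,1]\to[0,0.04]$ be continuous. By (\ref{ctrl}), $\Phi(t,\cdot)$ is convex. Put $\Lambda=1.2/0.952$. By Cauchy--Schwarz,
\[
1.2\,\Big|x+\int\gamma u\Big|^2\le\frac{1.2}{0.952}|x|^2+\frac{1.2}{0.048}\Big|\int\gamma u\Big|^2\le\Lambda|x|^2+\int\gamma|u|^2 .
\]
Since $\Psi-0.6|\cdot|^2$ is concave, the objective in (\ref{ctrl}) minus $\Lambda|x|^2/2$ is jointly concave in $(x,u)$. Thus $0\preceq\nabla^2\Phi\preceq\Lambda\,\Id$, and $\gamma\Lambda\le0.051$.

Let $K,T,U$ be the second, third and fourth spatial derivatives of $\Phi$ at $(t,X_t)$. Differentiating the equation and applying It\^o's formula gives, with summation over repeated indices,
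\[
dM=K\,dB,\qquad dK=T\,dB-\gamma K^2dt,\qquad dT_{ijs}=U_{ijsv}dB_v-\gamma(K_{iv}T_{vjs}+K_{jv}T_{ivs}+K_{sv}T_{ijv})dt.
\]
Put
\[
\chi=\tfrac1N\mE\,\tr K,\qquad a=\tfrac1N\mE|T|^2,\qquad b=\tfrac1N\mE\,\tr K^3,\qquad\omega=\tfrac1N\mE K_{iv}T_{ijs}T_{vjs}.
\]
Then $0\le\omega\le\Lambda a$, and
\begin{gather}
q'=\tfrac1N\mE\,\tr K^2,\qquad q''=a-2\gamma b,\qquad\tfrac d{dt}\tfrac1N\mE\la M_t,B_t\ra=\chi,\qquad\chi'=-\gamma q',\label{ito1}\\
a'=\tfrac1N\mE|U|^2-6\gamma\omega,\qquad b'=3\omega-\tfrac{3\gamma}N\mE\,\tr K^4.\label{ito2}
\end{gather}

\emph{Existence.} By Lemma \ref{term} and (\ref{good}), $\chi(1)\ge0.86$ and $a(1)\le3.12\alpha$. Since $\chi$ is nonincreasing, Jensen's inequality gives $b\ge\chi^3\ge0.636$ on $[0,1]$. Since $a'\ge-0.306a$, we have $a\le e^{0.306}a(1)\le4.3\alpha$ on $[0,1]$. Hence $0\le a/(2b)\le4\alpha\le0.04$.

The map $\gamma\mapsto a/(2b)$ therefore sends $C([0,1];[0,0.04])$ continuously into itself. By (\ref{ito2}), its range is bounded in $C^1$ for fixed $n$. Schauder's theorem gives a fixed point $\gamma_n$, and for it $q''=0$. Evenness gives $q(0)=0$, and (\ref{good}) gives the bounds on $\theta=q(1)$.

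\emph{Monotonicity.} Take $\gamma=\gamma_n$. The drift of $X$ is $0.051$-Lipschitz. So $X_t$ is an $e^{0.051}\sqrt t$-Lipschitz function of $B$ in the Cameron--Martin norm, and its law satisfies the Poincar\'e inequality with constant $e^{0.102}t\le t/0.9$. Also $\mE T=0$, because $\nabla^3\Phi(t,\cdot)$ is odd and $X_t$ is symmetric. Applying the inequality to each entry of $T$ gives $\frac1N\mE|U|^2\ge0.9\,a/t$. Now differentiate $2\gamma b=a$ and use (\ref{ito2}):
\[
2b\gamma'=\tfrac1N\mE|U|^2-12\gamma\omega+\tfrac{6\gamma^2}N\mE\,\tr K^4\ge\Big(\frac{0.9}t-0.612\Big)a\ge\frac a{4t}.
\]
This says that $\gamma'\ge\gamma/(4t)$.
\end{proof}

For $\gamma=\gamma_n$, (\ref{good}) gives $\mE\Psi(X_1)=\mE\la M_1,X_1\ra+o(N)=\mE\la M_1,B_1\ra+N\int t\gamma_n+o(N)$. With (\ref{ctrl}) this yields
\begin{equation}\label{value}
\cP_n(\gamma_n)=\frac2N\mE\la M_1,B_1\ra+o(1).
\end{equation}

\subsection{Checking tightness}

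We attain (\ref{value}) by incremental message passing, an idea due to \cite{Mon,EMS} (see also \cite{Sub}). In place of a state evolution theorem for $H$, we build the driving Brownian motion exactly from the innovations of the queries.

\begin{theorem}\label{alg}
For fixed $m$, there is a randomized procedure that uses at most $m$ products with $H$ and returns $\sigma\in\Sigma$ with $\frac1N\mE\la\sigma,H\sigma\ra\ge\cP_n(\gamma_n)-6/m-o(1)$.
\end{theorem}

\begin{proof}
Let $\gamma=\gamma_n$, $\delta=1/m$ and $\epsilon=\delta^2$. Put $\Delta_j=M_{j\delta}-M_{(j-1)\delta}$. This is a function of $B$ on $[0,j\delta]$, and $\|\Delta_j\|\le2\sqrt n$. For deterministic $x,y,w$, a direct computation gives
\begin{equation}\label{cxy}
C_{x,y}w\triangleq\mE\big[Hx\,\la w,Hy\ra\big]=\tfrac1n\,w\,\eta(y^Tx)+\tfrac1n\,y\,\eta(w^Tx).
\end{equation}
Write $C_{ij}$ for this operator at $(x,y)=(\Delta_i,\Delta_j)$.

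\emph{The procedure.} Sample $B$ on $[0,\delta]$ independently of $H$. Suppose that $B$ is known on $[0,j\delta]$, with $j<m$. Query $H\Delta_j$ and set $Y_j=H\Delta_j+\epsilon Z_j$, where $Z_j$ is a fresh standard normal matrix.

Let $\cG_j$ be generated by $B$ on $[0,j\delta]$ and by ${\bf Y}=(Y_i)_{i<j}$. Each query depends only on earlier answers and on independent randomness. So the law of $H$ given $\cG_j$ is the same Gaussian law as for queries fixed in advance. Put ${\bf C}=(C_{ii'})_{i,i'<j}+\epsilon^2\Id\succeq\epsilon^2\Id$ and ${\bf c}=(C_{ij})_{i<j}$. Given $\cG_j$, the matrix $Y_j$ is Gaussian with mean and covariance
\[
\hat Y_j={\bf c}^T{\bf C}^{-1}{\bf Y},\qquad D_j=C_{jj}+\epsilon^2\Id-{\bf c}^T{\bf C}^{-1}{\bf c}\ \succeq\ \epsilon^2\Id .
\]
Define $B_{(j+1)\delta}-B_{j\delta}=\sqrt\delta\,D_j^{-1/2}(Y_j-\hat Y_j)$, and fill in the interval with an independent Brownian bridge. Then $B$ is exactly a standard Brownian motion, and its increments after time $j\delta$ are independent of $\cG_j$. Return $M_1$ if it lies in $\Sigma$, and a fixed point of $\Sigma$ otherwise. By (\ref{good}) and $\mE|H|^2\le2N$, the second case changes the expected energy by $o(N)$.

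\emph{The covariances.} Let $Q=\Delta_j^T\Delta_i/n$, so that $|Q|^2\le16k$. The law of $Q$ is invariant under conjugation by $O(k)$. The traceless symmetric matrices and the antisymmetric matrices are inequivalent irreducible representations, each of dimension at least $\binom k2$. By Schur's lemma and $\Tr\eta^2\le rN$,
\[
\mE|\eta(Q-\Pi Q)|^2\le16k\cdot rN\Big/\binom k2=o(k).
\]
Next, $\frac1k\tr Q=\frac1N\la\Delta_i,\Delta_j\ra$ has mean $\theta\delta1_{i=j}$ by Theorem \ref{fixed}. Its variance is $O(1/N)$ by the Gaussian Poincar\'e inequality, because each $M_t$ is a $C$-Lipschitz function of $B$. Together with (\ref{cxy}), these facts give
\begin{equation}\label{white}
\mE|\eta(Q)-\delta1_{i=j}I|^2=o(k),\qquad\mE|C_{ij}-\delta1_{i=j}\Id|^2\le2n\cdot o(k)+32\,\Tr\eta^2=o(N).
\end{equation}

\emph{Off-diagonal terms.} The positive operator ${\bf c}^T{\bf C}^{-1}{\bf c}$ has trace at most $\epsilon^{-2}|{\bf c}|^2$. So by (\ref{white}), the trace norm of $D_j-\delta\,\Id$ has mean at most $\epsilon^2N+o(N)$. This trace norm bounds $|D_j^{1/2}-\sqrt\delta\,\Id|^2$. Therefore
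\[
H\Delta_j=\hat Y_j+(B_{(j+1)\delta}-B_{j\delta})+R_j,\qquad\mE|R_j|^2\le4\epsilon^2N+o(N).
\]
Since $\hat Y_j$ is $\cG_j$-measurable and $M$ is a martingale,
\begin{equation}\label{off}
\mE\la M_1-M_{j\delta},H\Delta_j\ra\ge\mE\la M_1,B_{(j+1)\delta}-B_{j\delta}\ra-2\epsilon N-o(N).
\end{equation}

\emph{Diagonal terms.} For $j\le m$, in the same notation, $\mE[\la\Delta_j,H\Delta_j\ra|\cG_j]=\la{\bf c}\Delta_j,{\bf C}^{-1}{\bf Y}\ra$. Its modulus is at most $\epsilon^{-1}|{\bf c}\Delta_j|\,\la{\bf Y},{\bf C}^{-1}{\bf Y}\ra^{1/2}$. The quantity $\la{\bf Y},{\bf C}^{-1}{\bf Y}\ra$ is the sum of the squared normalized innovations, so its mean is $(j-1)N$. For $i<j$, (\ref{cxy}) gives $C_{ij}\Delta_j=2\Delta_j\eta(Q)$, whose mean square is $o(N)$ by (\ref{white}). Hence $\mE\la\Delta_j,H\Delta_j\ra=o(N)$.

Finally, expand $M_1=\sum_j\Delta_j$, sum (\ref{off}) over $j$, and use $\mE\la M_1,B_\delta\ra=\mE\la M_\delta,B_\delta\ra\le\delta N$. This gives
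\[
\mE\la M_1,HM_1\ra\ge2\mE\la M_1,B_1\ra-6\delta N-o(N),
\]
and (\ref{value}) completes the proof.
\end{proof}

\subsection{Evaluating the limit}

\subsubsection{Passing to the free model}

Free limits of convex matrix control problems are studied in \cite{Dab,GJNP}. Our case has a short direct proof. Let $\varphi(x)=x\,\psi'(|x|)/|x|$ be the gradient of $\tau(\psi(|x|))$. It is $1.2$-Lipschitz in $\|\cdot\|_2$, and $\|\varphi(x)\|\le1$. Let $\sE_t$ be the conditional expectation given $P$ and $(S_s)_{s\le t}$. For $\gamma:[0,1]\to[0,0.04]$ and bounded adapted $u$, define
\[
X^u=S_1+\int_0^1\gamma u\,dt,\qquad\hat u_t=\sE_t\varphi(X^u).
\]
The map $u\mapsto\hat u$ is a $0.048$-contraction in $L^2(dt)$, and its values are admissible. It thus has a unique admissible fixed point $u^\gamma$.

For admissible $u$, the spectrum of $|X^u|$ on the range of $P$ lies in $[0.86,1.14]$. So $\tau(|X^u|)=\tau(\psi(|X^u|))$, and $\varphi(X^u)$ is the polar factor of $X^u$. Replacing $u^\gamma$ by an admissible $u^\gamma+w$ therefore increases the objective in (\ref{free}) by at most $1.2\|\int\gamma w\|_2^2-\int\gamma\|w\|_2^2\le0$. Hence $u^\gamma$ attains $\cP(\gamma)$.

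\begin{lemma}\label{lim}
Let $g_n:[0,1]\to[0,0.04]$ be continuous and converge in $L^1$ to $\gamma$, and let $M$ be the martingale associated with $g_n$. Then $\cP_n(g_n)\to\cP(\gamma)$. Moreover, $q(t)\to\|u_t^\gamma\|_2^2$ and $\frac1N\mE\la M_t,B_t\ra\to\la u_t^\gamma,S_t\ra$ in $L^1(dt)$.
\end{lemma}

\begin{proof}
Replace $S$, $\gamma$ and $\tau$ by $B/\sqrt n$, $g_n$ and $\frac1k\mE\,\tr$, and use classical conditional expectations. The map $u\mapsto\hat u$ is again a $0.048$-contraction, and its fixed point is $M/\sqrt n$.

Choose an adapted step process $u$, with polynomial values, within $\varepsilon$ of $u^\gamma$ in $L^2(dt)$. Then $\hat u$ is within $2\varepsilon$ of $u$. Let $u^{(n)}$ be the same polynomials evaluated at $B/\sqrt n$. In both the matrix model and the free model,
\[
\|\hat u_t-u_t\|_2^2=\la\varphi(X^u)-u_t,\ \varphi(X')-u_t\ra.
\]
Here $X'$ is $X^u$ computed from a motion that agrees with the original one up to time $t$ and then has independent, respectively free, increments. The right side involves finitely many Gaussian matrices. It converges by Voiculescu's theorem \cite{Voi}, after approximating $\varphi$ by polynomials on bounded sets and using the Gaussian tails of the operator norms.

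By dominated convergence in $t$ and the contraction property, $u^{(n)}$ is eventually within $3\varepsilon$ of $M/\sqrt n$. The three quantities in the lemma are locally Lipschitz functions of the control, uniformly in $n$. Evaluated at $u^{(n)}$, they converge to their free values at $u$. Now let $\varepsilon\to0$.
\end{proof}

We also record the case $\gamma=0$. Let $V^0=\varphi(S_1)$, so that $u^0_t=\sE_tV^0$. The chaos decomposition \cite{BiS}, the free analogue of the Hermite expansion, gives
\begin{equation}\label{chaos}
\|u_t^0\|_2^2=\sum_{j\ {\rm odd}}w_jt^j,\qquad w_j\ge0,\quad\sum_jw_j=1,\quad w_1=\la V^0,S_1\ra^2=\cL(\alpha)^2/4<1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}(a)--(c)]
Approximate any $\gamma\in\cU$ by continuous elements of $\cU$. Theorem \ref{thm1} and Lemmas \ref{guerra} and \ref{lim} then give $\limsup e(\eta)\le\inf_\cU\cP$.

The functions $\gamma_n$ of Theorem \ref{fixed} lie in $\cU$. By Helly's theorem, every subsequence has a further subsequence converging to some $\gamma_*\in\cU$. Along it, Theorem \ref{alg} and Lemma \ref{lim} give $\liminf e(\eta)\ge\cP(\gamma_*)$. Thus $\gamma_*$ is a minimizer, and both $e(\eta)$ and $\cP_n(\gamma_n)$ converge to $\cE(\alpha)$. This proves (c) and the convergence in (a). Moreover, $\gamma_*\le4\alpha$, the function $t^{-1/4}\gamma_*(t)$ is nondecreasing, and $u=u^{\gamma_*}$ satisfies $\|u_t\|_2^2=t$.

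We turn to uniqueness. Let $V=\varphi(S_1+\int\gamma_*u)$, so that $\la V,u_t\ra=t$. For any $\gamma\in\cU$, put $X=S_1+\int\gamma u$. Using the control $u$ in (\ref{free}),
\[
\cP(\gamma)\ge2\tau(|X|)-2\int t\gamma\ \ge\ 2\la V,X\ra-2\int t\gamma=2\la V,S_1\ra,
\]
with equality throughout at $\gamma_*$. If $\gamma$ is a minimizer, then $\tau(|X|)=\la V,X\ra$. Since $|X|$ is invertible on the range of $P$, this forces $V=\varphi(X)$. Hence $u^\gamma=u$.

Now apply Lemma \ref{lim} to continuous $g_n\to\gamma$. Then $q(t)\to t$ and $0\le q'\le\Lambda^2$, so $q'\to1$ in the weak-$*$ sense. Passing to the limit in the last two identities of (\ref{ito1}) gives $\gamma=-\frac{d^2}{dt^2}\la u_t,S_t\ra$ as distributions. The same holds for $\gamma_*$, so $\gamma=\gamma_*$.

Finally, (\ref{chaos}) gives $\|u^0_t\|_2^2<t$ on $(0,1)$, so $\gamma_*\ne0$. By uniqueness, $\cE(\alpha)<\cP(0)=\cL(\alpha)$.
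\end{proof}

\subsubsection{Expanding in $\alpha$}

\begin{proof}[Proof of Theorem \ref{thm2}(d)]
We have $\|V^0-S_1\|\le\sqrt\alpha$ and $V^0=\frac32S_1-\frac12S_1S_1^*S_1+O(\alpha)$. The second relation gives $\sum_{j\ge5}w_j=O(\alpha^2)$ in (\ref{chaos}). By (\ref{dual}), $w_1=1-\alpha/4+O(\alpha^2)$. Therefore
\begin{equation}\label{q0}
\|u^0_t\|_2^2=t+\tfrac\alpha4(t^3-t)+O(\alpha^2).
\end{equation}

Let $0\le\gamma\le4\alpha$, $u=u^\gamma$ and $D=\int\gamma u$. Then $\|D\|\le4\alpha$, and so $\|u_t-u_t^0\|_2=O(\alpha)$. The function $x\mapsto\tau(|x|)$ is a power series in $x^*x-P$, with bounded third derivative in a fixed norm neighborhood of the isometries. Expand it around $S_1$, and evaluate the second derivative at the nearby isometry $V^0$. This gives
\[
2\tau(|S_1+D|)=\cL(\alpha)+2\la V^0,D\ra+\|D\|_2^2-\|{\rm Re}(V^{0*}D)\|_2^2+O(\alpha^{5/2}).
\]
Let $c(t)=\int_t^1\gamma$ and $\bar c=\int_0^1c$. Since $\|u_t-S_t\|_2=O(\sqrt\alpha)$, we have $D=\int c\,dS+O(\alpha^{3/2})$ in $L^2$. Write
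\[
\int c\,dS=\bar c\,S_1+\Big(\int(c-\bar c)^2\Big)^{1/2}S',
\]
where $S'$ is a free copy of $S_1$. As $\|S_1^*S_1-P\|_2^2=\|S_1^*S'\|_2^2=\alpha$, it follows that $V^{0*}D=\bar cP+O(\alpha^{3/2})$ in $L^2$. Also $2\la V^0,u_t\ra-\|u_t\|_2^2=\|u_t^0\|_2^2+O(\alpha^2)$. Insert these estimates and (\ref{q0}) into (\ref{free}), and use $\int\gamma(t)(t^3-t)\,dt=\int(c-\bar c)(3t^2-1)\,dt$. Uniformly in $\gamma$,
\begin{align*}
\cP(\gamma)&=\cL(\alpha)+\frac\alpha4\int_0^1(c-\bar c)(3t^2-1)\,dt+\int_0^1(c-\bar c)^2dt+O(\alpha^{5/2})\\
&=\cL(\alpha)-\frac{\alpha^2}{80}+\int_0^1\Big(c-\bar c+\frac\alpha8(3t^2-1)\Big)^2dt+O(\alpha^{5/2}).
\end{align*}
The last integral vanishes for $\gamma(t)=3\alpha t/4$, and the minimizer satisfies $\gamma_\alpha\le4\alpha$. This proves the expansion of $\cE(\alpha)$.

It also shows that the last integral is $O(\alpha^{5/2})$ at $\gamma_\alpha$. So the concave functions $(c-\bar c)/\alpha$ converge in $L^2$ to $(1-3t^2)/8$. Their derivatives then converge at every point of $(0,1)$, which gives $\gamma_\alpha(t)/\alpha\to3t/4$.
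\end{proof}

\section{Conclusion}

We studied the random primal of \cite{St1} with up to $n$ columns. For balanced symmetric coefficients with $r\to0$, it asymptotically equals the SK ground state energy on the Stiefel manifold. For aspect ratios $0<\alpha\le1/100$ we determined this value, showed that it lies strictly below the random dual, and approached it with boundedly many queries.

We did not optimize the constant $1/100$ or the exponent $1/9$. For larger $\alpha$ we do not determine the value, and we do not know whether the order parameter remains strictly increasing. Unbalanced coefficients, and bounded $l$ with $k$ proportional to $n$, are also left open.

\end{document}
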